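\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Alg}{\textsc{Wary-Backoff}}
\newcommand{\ReB}{\textsc{Re-Backoff}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{Backoff with Barely More Than One Expected Attempt per Packet:\\
Constant Throughput and a Tight Price for Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backoff protocol lets packets that arrive over time share a single channel. It should waste few slots, make few access attempts, and survive jamming. Bender, Fineman, Gilbert, and Young obtained constant throughput with $O(\log^2(n+D))$ expected attempts per packet, for $n$ packets and $D$ disrupted slots. We work in their model: listeners distinguish only empty slots from full ones, and an adversary that sees the past, but not the current coin tosses, controls arrivals and disruptions.

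For all constants $a>1$ and $\eps>0$, we give a protocol in which each packet makes more than $k$ attempts with probability at most $(1-1/a)^k$, however large $n$ and $D$ are. Each packet therefore makes at most $a$ attempts in expectation. With at most $D$ disruptions, the expected makespan is at most $(1+\eps)\frac{a}{a-1}D+O(n)$, and each packet listens to only $O(\log^2(n+D))$ slots in expectation.

We prove that the coefficient $\frac{a}{a-1}$ is optimal for every $a>1$. If the packets arrive as one large batch, or if only slots with a large constant backlog are counted, the coefficient of $n$ can be brought arbitrarily close to $a/\ln a$. This is asymptotically optimal as $a\to1$. In infinite executions the attempt bound is unchanged and the implicit throughput is constant.
\end{abstract}

\section{Introduction}

\defn{Randomized backoff}~\cite{MB76} is the standard way for uncoordinated processes to share a resource that serves one of them at a time. A process tries to acquire the resource. If it collides with another process, or if the resource is unavailable, it waits for a random period and tries again. Classical exponential backoff has subconstant throughput even when all processes arrive together~\cite{BFHKL05}.

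Bender, Fineman, Gilbert, and Young~\cite{BFGY} repaired this defect. Suppose that an adaptive adversary injects $n$ packets and disrupts $D$ slots. Their protocol, \ReB, keeps the expected fraction of wasted slots bounded away from $1$, and it makes $O(\log^2(n+D))$ expected attempts per packet. Their theorem raises three quantitative questions.

\begin{itemize}[noitemsep]
\item \emph{Number of attempts:} One attempt is unavoidable. How close to one can every packet come, including a packet that the adversary singles out?
\item \emph{Robustness:} A packet that rarely retries must let some usable slots pass while the channel looks unreliable. For a given attempt budget, how much time must each disrupted slot cost?
\item \emph{Throughput:} How much throughput does a small attempt budget allow? Must the saved attempts be paid for by constant listening?
\end{itemize}

\paragraph{The goal: the true price of few attempts.}
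We fix an arbitrary budget of $a>1$ expected attempts per packet and show that it permits constant throughput with polylogarithmic listening. We determine the optimal cost of a disrupted slot for every $a$. We also determine the optimal throughput under heavy load, to first order as $a\to1$.

\paragraph{Terminology.}
As in~\cite{BFGY}, the resource is a \defn{channel} and an \defn{access attempt} is a broadcast. We use ``jamming'' and ``disruption'' interchangeably. Listening is free in~\cite{BFGY}; here we bound it separately.

\paragraph{Related work.}
We describe the closest results and refer to~\cite{survey} for a survey.

\smallskip\noindent\emph{Multiplicative updates.}
Raising the broadcast probability after silence and lowering it after noise is an old idea~\cite{HvL82}, which Awerbuch, Richa, and Scheideler~\cite{ARS08} used against jammers. Chang, Jin, and Pettie~\cite{CJP19} analyzed such a rule under adversarial arrivals and jamming. They obtain throughput $1/e-\eps$ after discounting $O(D)$ wasted slots. Their packets listen in every slot and use ternary feedback, which separates silence, success, and noise. Their protocol is also credited in~\cite{BKKP20} with $O(1)$ expected attempts, so we do not claim that a constant bound alone is new. Our contribution is to reach every constant above $1$, with a geometric tail for each packet under unlimited jamming and with the optimal coefficient of $D$. We do so with binary feedback and polylogarithmic listening.

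\smallskip\noindent\emph{Limited listening.}
Without jamming, and with explicit control messages, $O(\log\log^* n)$ expected broadcasts and listens suffice for constant throughput~\cite{BKPY16}. With jamming and ternary feedback, Bender, Fineman, Gilbert, Kuszmaul, and Young~\cite{BFGKY} obtain constant throughput and $\mathrm{polylog}(n+D)$ broadcasts and listens, with high probability. Their packets perform multiplicative updates in a random sample of the slots, and ours do too.

\smallskip\noindent\emph{Other feedback models.}
If listeners cannot distinguish silence from noise, constant throughput is possible without jamming but not with a constant rate of jamming~\cite{BKKP20,CJZ21}. In that model, Jiang and Zheng~\cite{JZ22} show that high-probability guarantees with time linear in $D$ require $\Omega(\log^2D)$ attempts. Recent work also treats acknowledgment-only feedback~\cite{Cai26} and adversarial schedulers~\cite{Sched26}.

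\smallskip\noindent\emph{Relationship to prediction.}
Drucker~\cite{Drucker} studies a frog that watches an adversarial stream of cars and must choose one safe moment to cross. If the stream is sparse, the frog can succeed with probability close to $1$. Our analysis reduces contention resolution to a game of this kind. In our version the stream is adaptive, the player sees only a small sample of it, and delay has a cost.

\paragraph{Results.}
Our protocol, \Alg, uses one channel and no control messages. It has three constant parameters: an attempt budget $a>1$, an accuracy $\eps\in(0,1]$, and a confidence exponent $c\ge2$. Hidden constants may depend on these three and on nothing else, unless we say otherwise. Write
\[
\alpha=\frac{a}{\ln a},\qquad \beta=\frac{a}{a-1}.
\]
All results are for the model of Section~\ref{sec:model}, in which the adversary knows the past but not the current slot's coin tosses. Let $T^{(m)}$ be the number of slots in which at least $m$ packets are live, so that $T=T^{(1)}$ is the makespan.

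\begin{theorem}\label{thm:finite}
There is a constant $C=C(a,\eps,c)$ with the following property. Suppose that the adversary injects $n$ packets, with $n$ fixed in advance but unknown to them, and disrupts a finite, possibly random, number $D$ of slots. Then \Alg\ guarantees:
\begin{enumerate}[label=(\roman*)]
\item For every packet and every integer $k\ge0$, the packet makes more than $k$ attempts with probability at most $(1-1/a)^k$. Hence it makes at most $a$ attempts in expectation.
\item For every integer $m\ge1$,
\[
\E[T^{(m)}]\le(1+\eps)\bigl(\alpha n+\beta\,\E[D]\bigr)+Cn/m .
\]
If all packets arrive together, then $\E[T]\le(1+\eps)(\alpha n+\beta\,\E[D])+C$.
\item The expected fraction of nonwasted slots is at least $1/(5\alpha+C)$.
\item Every packet listens to $O(\log^2(2+n+\E[D]))$ slots in expectation.
\end{enumerate}
For fixed $\eps$ and $c$, we have $C=O(1/(a-1))$ uniformly over $1<a\le2$.
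\end{theorem}

Parts (i) and (iii) replace the $O(\log^2(n+D))$ in the main theorem of~\cite{BFGY} by, for example, $1.01$. Taking $a=e$ gives throughput arbitrarily close to $1/e$ on a large undisrupted batch. This is the constant of~\cite{CJP19}, now with binary feedback and $O(\log^2 n)$ listens. There is also a high-probability guarantee.

\begin{corollary}\label{cor:whp}
In the setting of Theorem~\ref{thm:finite}, the following hold together with probability $1-O(n^{1-c})$: the makespan is $O(n+D)$, every packet makes $O(\log(2+n))$ attempts, and every packet listens to $O(\log^2(2+n+D))$ slots.
\end{corollary}

For executions that may be infinite, let $n_t$, $S_t$, and $D_t$ count the arrivals, successes, and disruptions in the first $t$ slots. Let $T_t^{(m)}$ count those among the first $t$ slots that have at least $m$ live packets.

\begin{theorem}\label{thm:infinite}
In any execution of \Alg, finite or infinite, Theorem~\ref{thm:finite}(i) holds. For each $t\ge2$, a packet listens to $O(\log^2t)$ of the first $t$ slots of its life with probability $1-e^{-\Omega(\log^2t)}$. Moreover, with probability $1-O(t^{-c})$, for all $m\ge1$,
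\[
T_t^{(m)}\le(1+\eps)(\alpha S_t+\beta D_t)+(\eps\beta+C/m)\,n_t+O(t^{2/3}).
\]
\end{theorem}

\begin{corollary}\label{cor:infinite}
In an infinite execution, the following hold with probability $1$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $n_t+D_t=\Omega(t)$ for all sufficiently large $t$.
\item Let $\lambda>0$ be a constant and let $\eps\le1/(8\beta\lambda)$. If $n_t\le\lambda t$ for all sufficiently large $t$, then $S_t+D_t=\Omega(t)$ for all sufficiently large $t$.
\end{enumerate}
\end{corollary}

Part (i) is constant \defn{implicit throughput}, the measure used in~\cite{BKKP20,BFGKY}. Part (ii) is incomparable with the throughput guarantee of~\cite{BFGY} for infinite executions. That guarantee allows unbounded arrival rates and holds infinitely often. Ours holds at all large times, but it needs a known bound $\lambda$ on the arrival rate, which may exceed $1$.

Finally, we prove lower bounds for all protocols in the model.

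\begin{theorem}\label{thm:lower}
Consider any protocol run by identical packets with private coins.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\E[T]\le\beta'\E[D]+C'n$ against every adversary, for constants $\beta'\ge1$ and $C'$. For each fixed $0<r<1/\beta'$, there is an adversary with $\E[D]\le C'n/(1-\beta'r)$ against which the packets' attempt counts are independent and each exceeds $k$ with probability at least $r^k$, for all $k$. Consequently, if packets always make at most $a$ expected attempts, then $\beta'\ge a/(a-1)$.
\item Let $1<a<2$ and $2\le m\le(2-a)n$. Suppose that $n$ packets arrive together, no slot is disrupted, and each packet is delivered with probability $1$ using at most $a$ expected attempts. Then
\[
\E[T^{(m)}]\ge\Bigl(1-\frac1m\Bigr)\frac{(2-a-m/n)^2}{a-1}\,n .
\]
\end{enumerate}
\end{theorem}

By part (i), the infimum of the achievable coefficients of $D$ is exactly $a/(a-1)$. Part (i) also shows that the ratio $1-1/a$ of our geometric tail is optimal up to the factor $1+\eps$, and that the $O(\log n)$ attempts in Corollary~\ref{cor:whp} cannot be improved. By part (ii), as $n$ and then $m$ grow, the best coefficient of $n$ lies between $(2-a)^2/(a-1)$ and $\alpha\le a^2/(a-1)$. The ratio of these bounds tends to $1$ as $a\to1$. We do not claim that $\alpha$ is optimal for a fixed $a$.

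\section{Model: Backoff on a Channel with Disruptions}\label{sec:model}

We use the single-channel model of~\cite{BFGY}. Time consists of \defn{slots}. All packets run the same algorithm with independent private coins, and they have neither identifiers nor a global clock. A packet is \defn{live} from the slot of its arrival through the slot of its delivery.

In each slot a live packet sleeps, listens, or broadcasts. The slot is \defn{full} if it is disrupted or contains a broadcast, and is \defn{empty} otherwise. A broadcast \defn{succeeds} if it is the only one in an undisrupted slot. A broadcaster learns whether it succeeded. A listener learns only whether the slot was full.

\paragraph{Arrivals and disruptions.}
At the start of each slot, an \defn{adversary} injects finitely many packets and decides whether to disrupt the slot. It knows everything about earlier slots, including the packets' states and coin tosses. The packets then toss fresh coins. As in~\cite{BFGY}, we delete slots with no live packet and number the rest $1,2,\ldots$. After a finite execution ends, counters such as $S_t$ and $D_t$ keep their final values. For the analysis we number the packets in order of arrival.

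\paragraph{Throughput and waste.}
A slot is \defn{wasted} if it is neither successful nor disrupted. The first $t$ slots have \defn{throughput} $S_t/t$ and \defn{nonwaste} $(S_t+D_t)/t$. A finite execution thus has nonwaste $(n+D)/T$.

\section{Algorithm}\label{sec:alg}

A packet divides its life into \defn{phases}, and each phase into \defn{windows} of equal length. It wakes in a random sample of the slots, called its \defn{polls}. Its \defn{level} $h$ determines whether it uses a poll to broadcast or to listen. Figure~\ref{fig:alg} gives the protocol.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\Alg, starting at the packet's arrival.\\[3pt]
In phase $j=1,2,\ldots$, run $G$ consecutive windows of $K2^j$ slots each.
\begin{itemize}[noitemsep,topsep=3pt]
\item At the start of each window, \defn{reset} the level to $h=H/(G2^j)$.
\item In each slot, poll with probability $j/2^j$, and otherwise sleep.
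\item In a poll, broadcast with probability $1-e^{-h}$, and otherwise listen. Then:
\begin{itemize}[noitemsep]
\item[$\circ$] after a success, terminate;
\item[$\circ$] after failing or hearing a full slot, set $h\leftarrow e^{-d}h$;
\item[$\circ$] after hearing an empty slot, set $h\leftarrow\min\{e^{v}h,H\}$.
\end{itemize}
\end{itemize}
\end{minipage}}
\caption{The protocol run by each packet.}\label{fig:alg}
\end{figure}

We have not optimized the constants. Put $q=1-1/a=1/\beta$ and $\xi=\eps/20$, and note that $\alpha\ge\beta>1$. The protocol uses
\[
d=\xi(1-q),\qquad v=\xi qe^{-3\xi},\qquad H=\xi qd/8,\qquad G=\lceil1/\xi\rceil .
\]
Let $\Delta=\xi^3q(1-q)^2/32$, and let $K$ be the least positive integer with
\begin{equation}\label{eq:K}
e^{\Delta K}\ge G\,2^{2c+3}\,(1+8GKq/\xi).
\end{equation}
The constant in our theorems is $C=4K$. If $a\le2$, then $\Delta\ge\xi^3q/128$, so~\eqref{eq:K} holds once $Kq$ exceeds a constant depending only on $\eps$ and $c$. This proves the last sentence of Theorem~\ref{thm:finite}.

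\section{Protocol Design}

This section explains the design informally; the proofs do not depend on it.

Each packet tries to keep two promises, whatever the other packets and the adversary do. First, each of its attempts fails with probability at most $q$. Second, it rarely survives a window in which the fraction of full slots is noticeably below $q$.

Together these promises give constant throughput. By the first, there are $O(n)$ broadcasts, and hence only $D+O(n)$ full slots. By the second, nearly a $q$-fraction of the slots, or more, are full for as long as any packet remains. The execution must therefore end within about $(D+O(n))/q$ slots. We never need to show that the contention returns to a good range. Making few attempts is itself the reason that the protocol is fast.

The level keeps the first promise. It falls by about $dh$ when a broadcast would have failed, and it rises by at most about $vh$ when a broadcast would have succeeded. It cannot fall much more than it has risen. So the odds of failure are at most about $v/d$, which is just below $a-1$. The resets are summable, so a long period of jamming cannot drain attempts from a packet.

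The polling rate keeps the second promise. A packet of age $t$ polls at rate $\Theta(\log t/t)$. This rate is used for the busy tone of \ReB\ and for broadcasts in~\cite{JZ22}; we spend it almost entirely on listening. In a quiet window of phase $j$, the roughly $Kj$ polls raise the level to its cap and then give $\Omega(j)$ chances to leave. The packet stays with probability polynomially small in the window length.

\section{Throughput and Waste Analysis}\label{sec:throughput}

Proofs for this section and the next two are in Appendix~\ref{app:proofs}.

A slot is \defn{blocked} for packet $u$ if it is disrupted or another packet broadcasts in it, and is \defn{clear} for $u$ otherwise. Blocked slots are full, and empty slots are clear. Whether a slot is blocked for $u$ does not depend on $u$'s coins in that slot. The \defn{weight} of a poll is the packet's level just before the poll. The \defn{contention} $X_t$ is the total weight of the polls in slot $t$.

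\paragraph{Overview.}
Sections~\ref{sec:slot} and~\ref{sec:full} bound the number of full slots. Section~\ref{sec:bad} shows that packets seldom survive quiet windows. Section~\ref{sec:cover} charges the execution to full slots and to these rare windows.

\subsection{Single-Slot Calculations}\label{sec:slot}

Because packets broadcast with probability $1-e^{-h}$, the chance of silence depends only on the contention.

\begin{lemma}\label{lem:slot}
Condition on the past, on the adversary's choices for slot $t$, and on the set of packets that poll in it. If the slot is undisrupted, it is empty with probability $e^{-X_t}$ and successful with probability at least $X_te^{-X_t}$.
\end{lemma}

The next inequality charges full slots partly to contention and partly to successes. It is the source of the constant $\alpha$.

\begin{lemma}\label{lem:ineq}
There are constants $0\le\mu_1\le1$ and $\mu_2\ge0$ with $a\mu_1+\mu_2=q\alpha$ such that $1-e^{-X}\le\mu_1X+\mu_2Xe^{-X}$ for all $X\ge0$.
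\end{lemma}

\subsection{Bounding Full Slots}\label{sec:full}

We start with a deterministic fact about one packet. Potentials whose change is proportional to the contention also appear in~\cite{BFGKY}. Let
\[
\theta=(a-1)e^{-2\xi},\qquad\kappa=\xi q/2 .
\]

\begin{lemma}\label{lem:balance}
For any packet and any finite interval of slots, the total weight of its polls in full slots is at most $\kappa$ plus $\theta$ times the total weight of its polls in empty slots.
\end{lemma}

Let $F_t$ be the number of undisrupted full slots among the first $t$. Summing Lemma~\ref{lem:balance} over the packets and applying Section~\ref{sec:slot} gives the following bound.

\begin{lemma}\label{lem:full}
$F_t\le q\alpha S_t+\kappa n_t+M_t$, where $\E[M_t]=0$ and $\Pr(M_t>t^{2/3})\le e^{-\Omega(t^{1/3})}$.
\end{lemma}

\subsection{Bad Windows}\label{sec:bad}

\begin{definition}
Let $\rho=qe^{-6\xi}$. A window of packet $u$ is \defn{bad} if $u$ has not succeeded by its end and at most a $\rho$-fraction of its slots are full.
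\end{definition}

Set $\delta_j=2^{-(2c+2)j}/(1+8GKq/\xi)$, so that
\begin{equation}\label{eq:sum}
\sum_{j\ge1}GK2^j\delta_j\le\xi\beta/8 .
\end{equation}

\begin{lemma}\label{lem:bad}
Given any history up to the start of a window of phase $j$, that window is bad with probability at most $\delta_j$.
\end{lemma}

Overlapping windows of different packets may be correlated. We will only need disjoint windows, which can be revealed one after another. Let $Z_t$ be the largest total length of a family of pairwise disjoint bad windows, of any packets, contained in the first $t$ slots.

\begin{lemma}\label{lem:Z}
If at most $n$ packets arrive, then $\E[Z_t]\le\xi\beta n/8$. In any execution and for $t\ge2$, we have $Z_t\le\xi\beta n_t+O(\sqrt t\log t)$ with probability $1-O(t^{-c})$.
\end{lemma}

\subsection{Finite and Infinite Instances}\label{sec:cover}

We now cover the slots of interest by disjoint prefixes of packet lifetimes. This adapts the argument by which~\cite{BFGY} bounds empty slots. Always choosing the oldest packet makes the cover short when the backlog is large. Let $b_t$ be the number of slots among the first $t$ in which some packet arrives.

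\begin{lemma}\label{lem:cover}
In every execution, for all $t$ and $m$,
\[
T_t^{(m)}\le e^{8\xi}\beta(D_t+F_t)+2Z_t+C\min\{n_t/m,\;b_t\}.
\]
\end{lemma}

Since $e^{8\xi}\le1+\eps/2\le2$ and $\beta\kappa=\xi/2$, Lemmas~\ref{lem:full} and~\ref{lem:cover} give
\begin{equation}\label{eq:master}
T_t^{(m)}\le e^{8\xi}(\alpha S_t+\beta D_t+\beta M_t)+\xi n_t+2Z_t+C\min\{n_t/m,\;b_t\}.
\end{equation}
The time bounds in Theorems~\ref{thm:finite} and~\ref{thm:infinite} follow by bounding $M_t$ and $Z_t$, in expectation for the former and with high probability for the latter.

\section{Analysis of Access Attempts and Listening}

Lemma~\ref{lem:balance} holds for every interval, so we can apply it afresh after each failure. This turns a bound on the mean into a geometric tail.

\begin{lemma}\label{lem:attempt}
Condition on any history up to the arrival of a packet, or up to the end of one of its failed attempts. The probability that the packet makes a next attempt and that this attempt fails is at most $q$.
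\end{lemma}

A packet listens only when it polls, and its polling rate depends only on its age. Let $\ell(t)=GK\log_2^2(t+2)$.

\begin{lemma}\label{lem:listen}
A packet polls more than $6\ell(t)$ times in the first $t$ slots of its life with probability at most $2^{-6\ell(t)}$. In a finite execution, its expected number of polls is at most $\ell(\E[T])$.
\end{lemma}

\section{Lower Bounds}

Suppose that the adversary disrupts slots independently with probability $r$. Listening is then useless, since every attempt is disrupted with probability $r$. A packet can avoid failures only by waiting for the jamming to end, and a good makespan bound forbids this.

\begin{lemma}\label{lem:lbjam}
Under the hypothesis of Theorem~\ref{thm:lower}(i), let a single packet face independent disruptions with probability $r<1/\beta'$. Then $\E[T]\le C'/(1-\beta'r)$, and the packet makes more than $k$ attempts with probability at least $r^k$.
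\end{lemma}

For the throughput bound, call a packet \defn{fresh} if it has never broadcast. Fresh packets from one batch have had no way to break symmetry. They cannot often broadcast alone without also colliding.

\begin{lemma}\label{lem:lbfresh}
Consider an undisrupted batch under any protocol, and condition on which packets broadcast in each slot before $t$. Suppose that at least $m\ge2$ packets are fresh. Let $x_t$ be the conditional probability that exactly one fresh packet broadcasts in slot $t$, and let $x_t+y_t$ be the conditional expected number that do. Then $y_t\ge(1-1/m)x_t^2$.
\end{lemma}

Theorem~\ref{thm:lower} follows by repeating Lemma~\ref{lem:lbjam} for $n$ packets, and by summing Lemma~\ref{lem:lbfresh} over slots.

\begin{thebibliography}{99}\small
\bibitem{ARS08} B. Awerbuch, A. Richa, and C. Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. \emph{PODC}, 2008.
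\bibitem{survey} I. Banicescu, T. Chakraborty, S. Gilbert, and M. Young. A survey on adversarial contention resolution. arXiv:2403.03876.
\bibitem{BFHKL05} M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul, and C. E. Leiserson. Adversarial contention resolution for simple channels. \emph{SPAA}, 2005.
\bibitem{Sched26} M. A. Bender, M. Farach-Colton, A. Krapivin, P. Kundu, J. Kuszmaul, M. Kuszmaul, W. Kuszmaul, and J. Liang. Contention resolution against an adversarial scheduler. arXiv:2611.09747.
\bibitem{BFGKY} M. A. Bender, J. T. Fineman, S. Gilbert, J. Kuszmaul, and M. Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. \emph{PODC}, 2024. arXiv:2302.07751.
\bibitem{BFGY} M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness. \emph{SODA}, 2016. arXiv:1402.5207. Journal version in \emph{J. ACM} 66(1).
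\bibitem{BKKP20} M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. \emph{STOC}, 2020. arXiv:2004.08039.
\bibitem{BKPY16} M. A. Bender, T. Kopelowitz, S. Pettie, and M. Young. Contention resolution with log-logstar channel accesses. \emph{STOC}, 2016.
\bibitem{Cai26} Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070.
\bibitem{CJP19} Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. \emph{SOSA}, 16:1--16:16, 2019.
\bibitem{CJZ21} H. Chen, Y. Jiang, and C. Zheng. Tight trade-off in contention resolution without collision detection. \emph{PODC}, 2021. arXiv:2102.09716.
\bibitem{Drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ITCS}, 2012. arXiv:1101.4446.
\bibitem{HvL82} B. Hajek and T. van Loon. Decentralized dynamic control of a multiaccess broadcast channel. \emph{IEEE Trans. Automatic Control} 27(3), 1982.
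\bibitem{JZ22} Y. Jiang and C. Zheng. Robust and optimal contention resolution without collision detection. \emph{SPAA}, 2022. arXiv:2111.06650.
\bibitem{MB76} R. M. Metcalfe and D. R. Boggs. Ethernet: Distributed packet switching for local computer networks. \emph{Commun. ACM} 19(7), 1976.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

We repeatedly use $xe^{-x}\le1-e^{-x}\le x$ and $e^x-1\le xe^x$ for $x\ge0$, as well as $1-e^{-x}\ge x/2$ for $0\le x\le1$.

\subsection*{Single-Slot Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
The polling packets broadcast independently. If their levels are $h_u$, then none broadcasts with probability $\prod_ue^{-h_u}=e^{-X_t}$. Exactly one broadcasts with probability $e^{-X_t}\sum_u(e^{h_u}-1)\ge X_te^{-X_t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
For $y\in[0,1]$, the weighted AM--GM inequality gives
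\[
e^{-yX}=a^{-y}(ae^{-X})^y\le a^{-y}\bigl(1-y+yae^{-X}\bigr).
\]
Substitute this into $1-e^{-X}=X\int_0^1e^{-yX}\,\mathrm{d}y$. The claimed inequality follows with
\[
\mu_1=\int_0^1(1-y)a^{-y}\,\mathrm{d}y,\qquad\mu_2=\int_0^1ya^{1-y}\,\mathrm{d}y .
\]
Here $\mu_1\le1$ and $a\mu_1+\mu_2=\int_0^1a^{1-y}\,\mathrm{d}y=(a-1)/\ln a=q\alpha$.
\end{proof}

\subsection*{Full Slots}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Regard the level as $0$ before the packet arrives and after it succeeds. A poll of weight $h$ in a full slot then lowers the level by at least $(1-e^{-d})h$. A poll of weight $h$ in an empty slot raises it by at most $(e^v-1)h$. All resets together raise it by at most $\sum_jG\cdot H/(G2^j)=H$.

The level is at most $H$ at the start of the interval and nonnegative at the end. So the two total weights satisfy
\[
(1-e^{-d})\,w_{\rm full}\le(e^v-1)\,w_{\rm empty}+2H .
\]
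Since $v/d=(a-1)e^{-3\xi}$ and $v+d\le\xi$, we have
\[
\frac{e^v-1}{1-e^{-d}}\le\frac vd\,e^{v+d}\le\theta
\qquad\text{and}\qquad
\frac{2H}{1-e^{-d}}\le\frac{4H}{d}=\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Let $f_i$, $g_i$, and $\sigma_i$ indicate that slot $i$ is, respectively, undisrupted and full, empty, and successful. After the execution ends, set these and $X_i$ to $0$. Let $\mathcal G_i$ be the information on which Lemma~\ref{lem:slot} conditions, and let a bar denote expectation given $\mathcal G_i$. Lemmas~\ref{lem:slot} and~\ref{lem:ineq} give
\[
\bar f_i\le\mu_1X_i+\mu_2X_i\bar g_i,\qquad X_i\bar g_i\le\bar\sigma_i .
\]
Both inequalities also hold in disrupted slots, where all three indicators vanish. Summing Lemma~\ref{lem:balance} over the packets and using $1+\theta\le a$ gives
\[
\sum_{i\le t}X_i\le a\sum_{i\le t}X_ig_i+\kappa n_t .
\]
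Therefore
\begin{align*}
\sum_{i\le t}\bar f_i
&\le a\mu_1\sum_{i\le t}X_i(g_i-\bar g_i)+(a\mu_1+\mu_2)\sum_{i\le t}X_i\bar g_i+\kappa n_t\\
&\le a\mu_1\sum_{i\le t}X_i(g_i-\bar g_i)+q\alpha\sum_{i\le t}\bar\sigma_i+\kappa n_t .
\end{align*}
This is the claimed bound on $F_t$, with $M_t=\sum_{i\le t}W_i$ and
\[
W_i=(f_i-\bar f_i)+a\mu_1X_i(g_i-\bar g_i)+q\alpha(\bar\sigma_i-\sigma_i).
\]

Each $W_i$ has mean zero given $\mathcal G_i$ and is determined by $\mathcal G_{i+1}$. As $X_i\bar g_i\le1$, we have $|W_i|\le L(1+X_ig_i)$ for a constant $L$ depending only on $a$. Moreover,
\[
\E[e^{X_ig_i/2}\mid\mathcal G_i]\le1+e^{-X_i/2}\le2 ,
\]
so $\E[e^{|W_i|/(2L)}\mid\mathcal G_i]\le2\sqrt e$. In particular $W_i$ is integrable and $\E[M_t]=0$.

Now use $e^x\le1+x+x^2e^{|x|}$. There is a constant $L'$ such that $\E[e^{zW_i}\mid\mathcal G_i]\le1+L'z^2$ for all $0\le z\le1/(4L)$. By Markov's inequality,
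\[
\Pr(M_t>t^{2/3})\le\exp(L'z^2t-zt^{2/3}).
\]
Take $z$ to be a sufficiently small constant times $t^{-1/3}$.
\end{proof}

\subsection*{Bad Windows}

\begin{proof}[Proof of Lemma~\ref{lem:bad}]
Let $u$ be the packet and put $s=d/16$, so that $s\le1$ and $sv\le H/2$. Define $\phi=(H/h)^s\ge1$ until $u$ succeeds, and $\phi=0$ afterwards. At the start of the window, $\phi=(G2^j)^s\le G2^j$.

A blocked poll multiplies $\phi$ by $e^{sd}$. We claim that a clear poll multiplies $\phi$ by at most $e^{-sv}$ in expectation. If $e^vh\le H$, then either $u$ succeeds or $\phi$ is multiplied by exactly $e^{-sv}$. Otherwise $h>e^{-v}H\ge H/2$. In that case $\phi$ does not increase, and $u$ survives with probability $e^{-h}\le e^{-H/2}\le e^{-sv}$. This proves the claim.

Let $p=j/2^j$, $A=1-e^{-sv}$, and $B=e^{sd}-1$. In each slot, condition on the past, the adversary's choices, and the other packets' coins. These determine whether the slot is blocked, and they are independent of $u$'s coins in the slot. In expectation, $\phi$ is multiplied by at most $1-pA\le e^{-pA}$ in a clear slot, and by $1+pB\le e^{pB}$ in a blocked slot. Let $N_{\rm cl}$ and $N_{\rm bl}$ count the clear and blocked slots of the window so far. Then
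\[
Y=\phi\cdot\exp\bigl(p(AN_{\rm cl}-BN_{\rm bl})\bigr)
\]
is a nonnegative supermartingale during the window.

We have $A\ge s\xi qe^{-4\xi}$, $B\le s\xi(1-q)e^{\xi}$, and $1-\rho\ge1-q$. Since $\xi\le1/20$,
\[
(1-\rho)A-\rho B\ge s\xi q(1-q)\bigl(e^{-4\xi}-e^{-5\xi}\bigr)\ge s\xi^2q(1-q)/2=\Delta .
\]
Suppose that the window is bad. Then at its end $\phi\ge1$, and at most a $\rho$-fraction of its $K2^j$ slots were blocked. Hence $Y\ge e^{pK2^j\Delta}=e^{\Delta Kj}$. By Markov's inequality and~\eqref{eq:K}, this has probability at most $G2^je^{-\Delta Kj}\le\delta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
The quantity $Z_t$ is at most the total length of all bad windows. So the expectation bound follows from Lemma~\ref{lem:bad} and~\eqref{eq:sum}.

For the second claim, say that the $g$th window of phase $j$ has \defn{type} $(j,g)$. Fix a type and a set of $k$ packet numbers. Windows of one type begin at the same age, so they begin in the order in which their packets arrive. Let $\mathcal E_i$ be the event that the first $i$ of these packets have windows of this type that are bad and pairwise disjoint.

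For $\mathcal E_i$ to occur, $\mathcal E_{i-1}$ must already have occurred when the $i$th window begins. Lemma~\ref{lem:bad}, applied at that moment, gives $\Pr(\mathcal E_i)\le\delta_j\Pr(\mathcal E_{i-1})$. Thus the first $N$ packets have $k$ disjoint bad windows of this type with probability at most
\[
\binom Nk\delta_j^k\le(eN\delta_j/k)^k .
\]
Put $x=(c+2)\ln t$. For $k=\lceil8N\delta_j+x\rceil$, this probability is at most $(e/8)^k\le e^{-k}\le t^{-c-2}$. Take a union bound over all $N\le t/\xi$ and the $O(\log t)$ types with $2^j\le\sqrt t$. With probability $1-O(t^{-c})$, for each such $N$ and type, the first $N$ packets have at most $8N\delta_j+x$ disjoint bad windows of that type.

Next, the probability that one of the first $\lfloor t/\xi\rfloor$ packets has a bad window with $2^j>\sqrt t$ is at most
\[
(t/\xi)\,G\sum_{j:\,2^j>\sqrt t}\delta_j=O(t^{-c}).
\]
Exclude both failure events. If $n_t\le t/\xi$, take $N=n_t$ and use~\eqref{eq:sum} to get
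\[
Z_t\le\sum_{j:\,2^j\le\sqrt t}GK2^j(8n_t\delta_j+x)\le\xi\beta n_t+2GKx\sqrt t .
\]
If $n_t>t/\xi$, then $Z_t\le t\le\xi\beta n_t$ holds trivially.
\end{proof}

\subsection*{Covering the Execution}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Call a slot \defn{heavy} if it is among the first $t$ and has at least $m$ live packets. Take the last heavy slot and an oldest packet that is live in it. Let $I_1$ be the interval from that packet's arrival through that slot. Repeat with the last heavy slot before $I_1$, and continue until no heavy slot remains.

This produces disjoint intervals $I_1,\ldots,I_k$ that cover the heavy slots. Each begins with an arrival, so $k\le b_t$. Every packet that is live in the last slot of $I_i$ arrived during $I_i$, because we chose an oldest one. So each interval contains at least $m$ arrivals, and $k\le n_t/m$.

Fix one interval $I$ and divide it into the windows of its packet. The last window may be incomplete. If it belongs to phase $j$, then $I$ contains all earlier phases, so $|I|\ge GK(2^j-2)$. Its length is therefore at most
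\[
K2^j\le|I|/G+2K\le\xi|I|+2K .
\]
The packet survived every earlier window. Each such window is either bad or has more than a $\rho$-fraction of full slots. Hence
\[
(1-\xi)|I|\le\frac{\text{number of full slots in }I}{\rho}+(\text{total length of these bad windows})+2K .
\]
Sum over the intervals. They contain at most $D_t+F_t$ full slots, and the bad windows counted are pairwise disjoint. Thus
\[
(1-\xi)\,T_t^{(m)}\le(D_t+F_t)/\rho+Z_t+2Kk .
\]
The lemma follows from $1/\rho=e^{6\xi}\beta$, $1/(1-\xi)\le e^{2\xi}\le2$, and $C=4K$.
\end{proof}

\subsection*{Access Attempts and Listening}

\begin{proof}[Proof of Lemma~\ref{lem:attempt}]
Fix a finite horizon. Consider the packet's polls from the given moment up to and including its next attempt, stopping at the horizon if that comes first. Let $P$ and $Q$ be the total weights of the blocked and the clear polls among them. Blocked slots are full and empty slots are clear, so Lemma~\ref{lem:balance} gives $P\le\theta Q+\kappa$.

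Let $p_{\rm f}$ and $p_{\rm s}$ be the probabilities that the next attempt occurs within the horizon and fails or succeeds, respectively. In each slot, reveal the packet's broadcast coin last. Before it is revealed, we know whether the slot is one of the polls under consideration, whether it is blocked, and its weight $h$. In such a poll the packet broadcasts with probability $1-e^{-h}$, which lies between $e^{-H}h$ and $h$. Summing over slots gives
\[
p_{\rm f}\le\E[P],\qquad p_{\rm s}\ge e^{-H}\E[Q].
\]
Since $H\le\xi$ and $p_{\rm s}\le1-p_{\rm f}$, we obtain
\[
p_{\rm f}\le(a-1)e^{-\xi}(1-p_{\rm f})+\xi q/2 .
\]
If $p_{\rm f}>q$, then $1-p_{\rm f}<1/a$, and the right side is less than $q(e^{-\xi}+\xi/2)\le q$. This is a contradiction, so $p_{\rm f}\le q$. Now let the horizon tend to infinity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:listen}]
Phase $j$ begins after $GK(2^j-2)$ slots. So the first $t$ slots of a packet's life meet only phases $j\le\log_2(t+2)$. Imagine that the packet keeps tossing its polling coins after it leaves. These coins are independent, and those of phase $j$ yield $GKj$ polls in expectation. The polls in the first $t$ slots are thus bounded by a sum of independent indicators with mean at most $\ell(t)$. Such a sum exceeds any $R$ that is at least six times its mean with probability at most $2^{-R}$, by the Chernoff bound. This gives the first claim.

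Let $J$ be the last phase that the packet begins. Whether it begins phase $j$ is decided before that phase's coins are tossed. So its expected number of polls is at most
\[
\sum_jGKj\Pr(J\ge j)\le GK\,\E[J^2]\le\E[\ell(T)].
\]
Since $\ell$ is concave on $[1,\infty)$, Jensen's inequality gives the second claim.
\end{proof}

\subsection*{The Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) A packet makes more than $k$ attempts only if its first $k$ attempts fail. By Lemma~\ref{lem:attempt}, this has probability at most $q^k$. Summing over $k\ge0$ gives an expectation of at most $1/(1-q)=a$.

(ii) Take expectations in~\eqref{eq:master}, using $S_t\le n_t\le n$, $\E[M_t]=0$, and Lemma~\ref{lem:Z}:
\[
\E[T_t^{(m)}]\le(1+\eps/2)(\alpha n+\beta\,\E[D])+(\xi+\xi\beta/4)\,n+Cn/m .
\]
Here $\xi+\xi\beta/4\le\eps\alpha/2$. Let $t\to\infty$ and apply monotone convergence. For a batch, $b_t=1$, so the last term can be replaced by $C$.

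(iii) Let $F$ and $Z$ be the limits of the nondecreasing sequences $F_t$ and $Z_t$. Lemma~\ref{lem:cover} with $m=1$ gives $T\le2\beta D+U$, where $U=2\beta F+2Z+Cn$. By Lemmas~\ref{lem:full} and~\ref{lem:Z},
\[
\E[U]\le(2\alpha+\xi+\xi\beta/4+C)\,n\le(3\alpha+C)\,n .
\]
In particular, $T$ is finite with probability $1$. Also $T\le(2\beta+U/n)(n+D)$, so by Jensen's inequality,
\[
\E\Bigl[\frac{n+D}{T}\Bigr]\ge\frac{1}{2\beta+\E[U]/n}\ge\frac1{5\alpha+C}.
\]

(iv) Combine Lemma~\ref{lem:listen} with part (ii) for $m=1$.

The bound on $C$ was proved in Section~\ref{sec:alg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Lemma~\ref{lem:attempt} and the first claim of Lemma~\ref{lem:listen} do not require a finite execution. They give the bounds on attempts and listening.

By Lemmas~\ref{lem:full} and~\ref{lem:Z}, with probability $1-O(t^{-c})$ we have both $M_t\le t^{2/3}$ and $Z_t\le\xi\beta n_t+O(t^{2/3})$. Neither event depends on $m$. Substitute these bounds into~\eqref{eq:master} and use $\xi+2\xi\beta\le\eps\beta$.
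\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:whp}]
With probability $1-O(n^{1-c})$, the inequality of Theorem~\ref{thm:infinite} holds for all $t\ge\max\{n,2\}$ at once. Since $n\le T<\infty$, we may apply it at $t=\max\{T,2\}$ with $m=1$. This gives $T\le O(n+D)+O(T^{2/3})$, and hence $T=O(n+D)$.

Some packet makes more than $\lceil c\log_{1/q}n\rceil$ attempts with probability at most $n^{1-c}$. By Lemma~\ref{lem:listen}, some packet polls more than $6\ell(T)$ times with probability at most $n\sum_{t\ge n}2^{-6\ell(t)}=O(n^{1-c})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Since $c\ge2$, the Borel--Cantelli lemma shows that, with probability $1$, the inequality of Theorem~\ref{thm:infinite} holds for all large $t$. Taking $m=1$ and using $T_t^{(1)}=t$ and $S_t\le n_t$ proves (i).

For (ii), take $m=\lceil C/(\eps\beta)\rceil$. Then $(\eps\beta+C/m)n_t\le2\eps\beta\lambda t\le t/4$ for large $t$. If $T_t^{(m)}\ge t/2$, the theorem gives
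\[
(1+\eps)(\alpha S_t+\beta D_t)\ge t/4-O(t^{2/3}),
\]
as required. Otherwise, some slot $t'\in(t/2,t]$ has fewer than $m$ live packets. Then $S_t+D_t\ge n_{t'}+D_{t'}-m$, which is $\Omega(t)$ by (i).
\end{proof}

\subsection*{The Lower Bounds}

Here every broadcast counts as an attempt, including any control signal.

\begin{proof}[Proof of Lemma~\ref{lem:lbjam}]
First let the adversary stop disrupting after $N$ slots. Then $\E[T]\le\beta'N+C'<\infty$. Each disruption coin is independent of whether the packet is live at the start of that slot, so $\E[D]\le r\,\E[T]$. The hypothesis now gives $\E[T]\le C'/(1-\beta'r)$.

The stopped and unstopped adversaries agree on the first $N$ slots. So under the unstopped adversary, $\E[\min\{T,N\}]$ obeys the same bound for every $N$. By monotone convergence, so does $\E[T]$.

In particular, the packet is delivered with probability $1$. If its first $k$ attempts were all disrupted, it therefore makes another, which is disrupted with conditional probability $r$. By induction, with probability $r^k$ its first $k$ attempts are all disrupted, and it then makes more than $k$ attempts.
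\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lbfresh}]
View each packet as a deterministic algorithm with a private random tape. The record of who broadcast in each earlier slot determines the feedback available to every packet. A given record occurs exactly when each packet's tape, supplied with that feedback, makes it broadcast in precisely its recorded slots. This is a product event over the tapes, and its factor is the same for all fresh packets. The next action of a fresh packet is also the same function of its tape.

Hence the $k\ge m$ fresh packets broadcast in slot $t$ independently, with a common probability $p$. So $x_t=kp(1-p)^{k-1}$ and $x_t+y_t=kp$. If $p=1$, then $x_t=0$ and the claim holds. Otherwise,
\[
kp=x_t(1-p)^{-(k-1)}\ge x_t\bigl(1+(k-1)p\bigr).
\]
Using $kp\ge x_t$, we conclude that $y_t\ge(k-1)p\,x_t\ge(1-1/m)x_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
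(i) Inject each packet after the previous one leaves, and disrupt slots independently with probability $r$. This gives $n$ independent copies of the experiment in Lemma~\ref{lem:lbjam}, with $\E[D]\le\E[T]\le C'n/(1-\beta'r)$.

Each packet makes at least $\sum_{k\ge0}r^k=1/(1-r)$ attempts in expectation. If this is at most $a$ for every $r<1/\beta'$, then $1/\beta'\le1-1/a$, as claimed. Moreover, for $k=\lfloor\frac12\log_{1/r}n\rfloor$, all packets make at most $k$ attempts with probability at most $(1-r^k)^n\le e^{-\sqrt n}$. This justifies the remark about Corollary~\ref{cor:whp} that follows the theorem.

(ii) Call a slot \defn{crowded} if it begins with at least $m$ fresh packets. There are at most $T^{(m)}$ crowded slots, and all sums below range over them.

Every packet eventually broadcasts, so at least $n-m$ first attempts occur in crowded slots. Thus $\E[\sum_t(x_t+y_t)]\ge n-m$. The term $y_t$ is the conditional expected number of first attempts in slot $t$ that collide with another first attempt. Each packet needs one successful attempt in addition to its failed ones, so $\E[\sum_ty_t]\le(a-1)n$. Therefore
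\[
\E\Bigl[\sum_tx_t\Bigr]\ge(2-a)n-m\ge0 .
\]
We may assume that $\E[T^{(m)}]$ is finite. The Cauchy--Schwarz inequality and Lemma~\ref{lem:lbfresh} then give
\[
\bigl((2-a)n-m\bigr)^2\le\E[T^{(m)}]\cdot\E\Bigl[\sum_tx_t^2\Bigr]\le\E[T^{(m)}]\cdot\frac{(a-1)n}{1-1/m}.
\]
Rearranging completes the proof.
\end{proof}

\end{document}
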